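\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathrm{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\begin{center}
{\large\sc The cost of dependence in density estimation\\ for stationary random fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study density estimation for $\R^k$-valued random fields $X_i=g(\varepsilon_{i-j};j\in\Z^d)$ with i.i.d.\ innovations, whose physical dependence coefficients are $O(|i|^{-d(\beta+1/2)})$. No joint or conditional density is assumed. For $k\beta\neq1$, we show that the Parzen-Rosenblatt estimator on a region $\Lambda_n$, with bandwidth $b_n\to0$, is $\LL^1$-consistent for every marginal density if $|\Lambda_n|b_n^{\max\{k,1/\beta\}}\to\infty$, and that this condition cannot be weakened. We determine the exponent of the minimax $\LL^1$-risk over H\"older classes for all values of the parameters. It has four regimes. For $\beta>\max\{1/2,1/k\}$ and in the absence of ties, the estimator satisfies almost everywhere the central limit theorem of the independent case and, if the density is bounded, it has the same asymptotic integrated variance. The proofs rest on an inequality which limits the number of observations that can gather in a small cube.

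{\em Short title:} The cost of dependence in density estimation.
\end{abstract}

\section{Introduction and main results}
Suppose that $X_1,\dots,X_n$ are drawn from a stationary sequence with values in $\R^k$ and marginal density $f$. Given a kernel $\K$ and a bandwidth $b_n$, the estimator of Rosenblatt \cite{Ros} and Parzen \cite{Par} is
$$
f_n(x)=\frac{1}{nb_n^k}\sum_{i=1}^n\K\left(\frac{x-X_i}{b_n}\right).
$$
For independent observations, three facts are classical. A nonnegative kernel gives an $\LL^1$-consistent estimator of any density if and only if $b_n\to0$ and $nb_n^k\to\infty$ (Devroye \cite{Dev}). A suitable kernel attains the minimax rate $n^{-s/(2s+k)}$ over densities of smoothness $s$. Finally, $f_n(x)$ is asymptotically normal with variance $f(x)\int\K^2/(nb_n^k)$.

Many authors have given sufficient conditions for these facts to survive dependence. Viennet \cite{Vie} bounded the integrated risk for absolutely regular sequences. Dedecker and Prieur \cite{DP05} and Dedecker and Merlev\`ede \cite{DM} did so under weaker coefficients which allow nonmixing sequences; see also Ragache and Wintenberger \cite{RW}. Linear models with smooth innovations were treated by Hall and Hart \cite{HH}, Wu and Mielniczuk \cite{WM} and Wang and Woodroofe \cite{WW}. Some quantitative condition is needed, since consistency fails for general ergodic samples (Gy\"orfi and Lugosi \cite{GL}, Adams and Nobel \cite{AN}).

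Our starting point is the work of El Machkouri \cite{EM} on the fields
\begin{equation}\label{field}
X_i=g\left(\varepsilon_{i-j};\,j\in\Z^d\right),\quad i\in\Z^d,
\end{equation}
where the $\varepsilon_j$ are i.i.d.\ and $g$ is measurable. Here $g$ takes values in $\R^k$. The innovations may take values in any standard Borel space, which is no more general than taking them real. We write $|\cdot|$ for the supremum norm on $\Z^d$ and $\R^k$, and also for cardinality. Let $X_i^*$ be obtained from $X_i$ by resampling $\varepsilon_0$. The physical dependence coefficients of Wu \cite{Wu} are $\delta_i=\|X_i-X_i^*\|_2$. For example, $\delta_i=O(|a_i|)$ for any Lipschitz function of a linear field $\sum_ja_j\varepsilon_{i-j}$ with square integrable innovations, discrete or not. Volterra fields are discussed in \cite{EM,EVW}.

For $k=1$, El Machkouri proved $\LL^1$-convergence for Lipschitz densities, and asymptotic normality, when $\sum_i|i|^{5d/2}\delta_i<\infty$. His covariance bounds use bounded joint densities. We ask how much dependence the three classical facts can really bear, and what replaces them beyond that point.

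The field is observed on arbitrary finite sets $\Lambda_n\subset\Z^d$, and
$$
f_n(x)=\frac{1}{|\Lambda_n|b_n^k}\sum_{i\in\Lambda_n}\K\left(\frac{x-X_i}{b_n}\right),\qquad 0<b_n\le1.
$$
Let $\beta>0$ and put
$$
k_*=\max\{k,1/\beta\}.
$$
We use the following assumptions.
\begin{itemize}
\item[\textbf{(H1)}] $X_0$ has a density $f$.
\item[\textbf{(H2)}] $\K$ is Lipschitz, vanishes outside $[-1,1]^k$, and $\int\K=1$.
\item[\textbf{(H3)}] $b_n\to0$ and $|\Lambda_n|b_n^{k_*}\to\infty$.
\item[\textbf{(H4)}] $\sum_{|i|\ge r}\delta_i^2\le A^2r^{-2d\beta}$ for some $A>0$ and all integers $r\ge1$.
\end{itemize}
The condition of \cite{EM} implies (H4) with $\beta=5/2$. Assumption (H4) also follows from
\begin{equation}\label{pointwise}
\delta_i=O\left(|i|^{-d(\beta+1/2)}\right),\quad i\neq0,
\end{equation}
and all our counterexamples satisfy (\ref{pointwise}). On this scale, the usual short memory condition $\sum_i\delta_i<\infty$ corresponds to $\beta>1/2$.

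\begin{Th}\label{consistency}
Assume that $k\beta\ne1$.
\begin{itemize}
\item[(i)] If (H1)--(H4) hold, then $\E\int|f_n-f|\to0$.
\item[(ii)] Let $\Lambda_n=\{1,\dots,n\}^d$, let $\K$ satisfy (H2) and let $b_n\to0$. If $|\Lambda_n|b_n^{1/\beta}$ does not tend to infinity, there is a field satisfying (\ref{pointwise}), with uniform marginal law on $[0,1]^k$, such that $\limsup_n\E\int|f_n-f|\ge1/4$.
\end{itemize}
\end{Th}
\textbf{Remark 1.} Together with \cite{Dev}, this shows that for $\K\ge0$ and cubic regions, (H3) is necessary and sufficient for consistency over all fields satisfying (H1) and (H4). Thus the usual condition $|\Lambda_n|b_n^k\to\infty$ suffices if $\beta>1/k$, and does not suffice if $\beta<1/k$. For real observations, it can fail to give consistency even though $\sum_i\delta_i<\infty$. The consistency theorem of Hallin et al.\ \cite{HLT}, for $k=1$ and rectangular regions, corresponds to $\beta=2$ (see \cite[Remark 2]{EM}).

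\medskip
We turn to rates. For $s>0$, let $\mathcal P$ be the class of fields (\ref{field}) which satisfy (H4) and whose density vanishes outside $[0,1]^k$ and has H\"older norm $\|f\|_{C^s(\R^k)}\le L$. The minimax risk is
$$
\mathcal R_n=\inf_{\hat f}\sup_{\mathcal P}\E\int|\hat f-f|,
$$
where $\hat f$ ranges over all estimators based on $(X_i)_{i\in\Lambda_n}$. Let $D$ be the largest of
$$
D_1=2+\frac ks,\qquad D_2=2+\frac1{\beta s},\qquad D_3=\frac1\beta+\frac1{\beta s},\qquad D_4=1+\frac1{2\beta}+\frac ks.
$$
\begin{Th}\label{minimax}
Let $\beta>0$ and $s>0$.
\begin{itemize}
\item[(i)] For each $\tau>0$, there are a constant $\kappa$ and a kernel estimator such that, for arbitrary regions,
$$
\sup_{\mathcal P}\E\int|f_n-f|\le\kappa|\Lambda_n|^{-1/D+\tau}.
$$
One can take $\tau=0$ if $\beta\notin\{1/2,1/k\}$ and $D>D_4$.
\item[(ii)] If $\Lambda_n=\{1,\dots,n\}^d$ and $A$ and $L$ are large enough, there is $c>0$ such that $\mathcal R_n\ge c|\Lambda_n|^{-1/D}$ for all large $n$.
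\end{itemize}
\end{Th}
\textbf{Remark 2.} For $\beta>1/2$ and $k\beta\neq1$, the minimax risk has the exact order
$$
|\Lambda_n|^{-s/(2s+k_*)}.
$$
So short memory does not affect the rate when $k\ge2$. When $k=1$ and $1/2<\beta<1$, no estimator attains the independent rate, and the rate is that of an independent sample in dimension $1/\beta$. The fields which show this have uniformly bounded pair densities, so assuming such a bound would not help.

\medskip\noindent
\textbf{Remark 3.} The closest upper bound that we know without joint densities concerns causal sequences with $d=k=1$. The variance inequalities of \cite{DP05,DM} require summable coefficients, and the coupling inequality of \cite{DP07} bounds the coefficient of lag $r$ by $O(r^{-2\beta/3})$ when $f$ is bounded. This gives the independent rate for $\beta>3/2$. By Theorem \ref{minimax}, the true threshold is $1$.

\medskip
Above the threshold, dependence also disappears from the constants.
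\begin{Th}\label{clt}
Assume (H1) and (H4) with $\beta>\max\{1/2,1/k\}$, and assume that $\P(X_i=X_0)=0$ for all $i\ne0$.
\begin{itemize}
\item[(i)] If $f$ is bounded and (H2) and (H3) hold, then
$$
|\Lambda_n|b_n^k\ \E\int(f_n-\E f_n)^2\longrightarrow\int\K^2.
$$
\item[(ii)] Let $p\geq1$. For Lebesgue almost every $(x_1,\dots,x_p)\in(\R^k)^p$, the following holds simultaneously for all kernels, regions and bandwidths satisfying (H2) and (H3): the vector
$$
\left(|\Lambda_n|b_n^k\right)^{1/2}\big(f_n(x_l)-\E f_n(x_l)\big)_{1\le l\le p}
$$
converges in law to a centered normal vector with independent coordinates of variances $f(x_l)\int\K^2$.
\end{itemize}
\end{Th}
\textbf{Remark 4.} Exceptional points are to be expected without joint densities. If $X_{i+1}=2X_i$ modulo $1$ and $x=1/3$, the covariance at lag two of the summands of $f_n(x)$ has, in general, the same order as their variance.

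\medskip
Let us describe the main tool. Take an i.i.d.\ array $(\varepsilon_j^{(i)})_{i,j\in\Z^d}$ of further innovations. For $\ell\ge0$, define $X_i^\ell$ by replacing $\varepsilon_{i-j}$ in (\ref{field}) with $\varepsilon^{(i)}_j$ for all $|j|\ge2^\ell$. This coupling is the one used by Berkes et al.\ \cite{BHS}. Put $X^\infty_i=X_i$ and $m_\ell=2^{\ell d}$. The fields $X^\ell$ are jointly stationary and have the same marginal law $\mu$. The Efron-Stein inequality, applied to truncations of each coordinate, and Fatou's lemma give
\begin{equation}\label{ned}
\|X_0-X_0^\ell\|_2^2\le k\sum_{|i|\ge2^\ell}\delta_i^2\le kA^2m_\ell^{-2\beta}.
\end{equation}
Our upper bounds use (H4) only through (\ref{ned}). They therefore hold under the corresponding condition of near-epoch dependence as well.

Let $\mathrm B(x,r)$ be the closed ball of $\R^k$. For $L\ge1$, consider the closed set
$$
G=G_L=\left\{x\in\R^k:\ \mu(\mathrm B(x,r))\le L(2r)^k\ \text{ for all }r>0\right\}.
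$$
If $f\le L$ then $G=\R^k$. In general, almost every point belongs to some $G_L$, by the Hardy-Littlewood maximal theorem. A {\em dyadic number} is an integer power of $2$, and a {\em cell} is a half-open dyadic cube of $\R^k$. For dyadic $h$, let $\Q_h$ be the set of cells of side $h$ at distance at most $h$ from $G$. For a finite set $B\subset\Z^d$, let
$$
S_B^\ell(Q)=\sum_{i\in B}\ind{X_i^\ell\in Q},\qquad e_B^\ell(h,t)=\sum_{Q\in\Q_h}\left(S_B^\ell(Q)-t\right)_+.
$$
Thus $e_B^\ell(h,t)$ is the mass that must be discarded for each cell to hold at most $t$ observations.

\begin{lemma}\label{crowding}
Assume (H1) and (H4). Let $0<\gamma<1$ with $\gamma\ge1-k\beta$, let $0<a<2\beta/(1-\gamma)$, and put $\lambda=2^{d+2}24^kL$. There is $\kappa_0=\kappa_0(d,k,\beta,A,L,\gamma,a)$ such that
$$
\E\,e_B^\ell(h,t)\le\kappa_0|B|\left(\frac{m^\gamma}{t}\right)^a
$$
for all $0\le\ell\le\infty$, all finite nonempty $B$, all real $m\ge|B|$, all dyadic $h$ and all $t\ge\lambda mh^k$.
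\end{lemma}
This is a statement on all the observations together. It replaces the usual bounds on individual covariances, and leads to the next estimate. For a random function $\Psi$, we write $\|\Psi\|_{q,G}=(\E\int_G|\Psi|^q)^{1/q}$.

\begin{prop}\label{moment}
Assume (H1), (H2), (H4), $k\beta\ne1$ and $|\Lambda_n|b_n^{k_*}\ge1$. Let $0<u\le1/2$ and $q=1/(1-u)$.
\begin{itemize}
\item[(i)] If $u<\beta$, then $\|f_n-\E f_n\|_{q,G}\le\kappa(|\Lambda_n|b_n^{k_*})^{-u}$.
\item[(ii)] Let $\beta<u<2\beta/(1+2\beta)$. If $k\beta<1$, let also $u<1/k$. Then
$$
\|f_n-\E f_n\|_{q,G}\le\kappa\left(|\Lambda_n|b_n^{k_*}\right)^{-u}+\kappa|\Lambda_n|^{-\beta}b_n^{-1}.
$$
\end{itemize}
The constant $\kappa$ depends only on $d,k,\beta,A,L,u$ and $\K$.
\end{prop}
As a by-product, the empirical measure $\mu_n=|\Lambda_n|^{-1}\sum_{i\in\Lambda_n}\delta_{X_i}$ converges at the independent rate in the Wasserstein distance $W_1$, even for some fields with long memory. We refer to Fournier and Guillin \cite{FG} for the independent and $\rho$-mixing cases.

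\begin{cor}\label{wasserstein}
Let $k\ge3$. If $f$ is bounded and vanishes outside $[0,1]^k$, and if (H4) holds with $\beta>1/k$, then $\E W_1(\mu_n,\mu)\le\kappa|\Lambda_n|^{-1/k}$.
\end{cor}
\textbf{Remark 5.} Two points are left open. We do not find the exact bandwidth condition at $\beta=1/k$. Also, when $\beta\in\{1/2,1/k\}$ or $D=D_4$, Theorem \ref{minimax} gives the exponent of the minimax risk but not its possible logarithmic factors.

\section{Numerical illustration}
The table gives the minimax exponent $1/D$ for $s=2$, computed from Theorem \ref{minimax}, together with the dominant term. It does not depend on $d$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $\beta=5/2$ & $\beta=3/4$ & $\beta=2/5$ & $\beta=1/5$\\
\hline\hline
$k=1$ & $2/5\ (D_1)$ & $3/8\ (D_2)$ & $4/15\ (D_3)$ & $2/15\ (D_3)$\\
\hline
$k=2$ & $1/3\ (D_1)$ & $1/3\ (D_1)$ & $4/15\ (D_3)$ & $2/15\ (D_3)$\\
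\hline
$k=4$ & $1/4\ (D_1)$ & $1/4\ (D_1)$ & $4/17\ (D_4)$ & $2/15\ (D_3)$\\
\hline
\end{tabular}
\end{center}
Each term has its own cause. The term $D_1$ is ordinary sampling noise. The term $D_2$ comes from a fine oscillation of the conditional density whose amplitude varies slowly over the lattice. Such an oscillation moves the observations very little, so it hardly affects the $\delta_i$. The term $D_3$ comes from a weaker oscillation which persists over the whole region. The term $D_4$ comes from rare large patches on which the field is constant.

\section{Proofs}
The lemmas are proved in the appendix. We write $N=|\Lambda_n|$ and $b=b_n$. The letters $\kappa$ and $c$ stand for positive constants which may change from line to line.

Tile $\Z^d$ with cubes of side $2^{\ell+1}$, and give them $2^d$ colours according to the parities of their coordinates. The nonempty intersections of these cubes with a set $B$ are the {\em $\ell$-blocks} of $B$. Each has at most $2^dm_\ell$ sites. As $B'$ ranges over the $\ell$-blocks of one colour, the families $(X_i^j;\,i\in B',\,j\le\ell)$ are independent, because they use disjoint sets of innovations.

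\begin{lemma}\label{weights}
In the setting of Lemma \ref{crowding}, let $1<q\le2$ and $a>q-1$. For any random variables $w_i$ with values in $[0,1]$,
$$
\E\sum_{Q\in\Q_h}\Big(\sum_{i\in B}w_i\ind{X_i^\ell\in Q}\Big)^q\le\kappa\,t^{q-1}\Big(\sum_{i\in B}\E w_i^q+|B|\left(m^\gamma/t\right)^a\Big).
$$
\end{lemma}
If $k\beta<1$, we put $\nu=1/\beta$. If $k\beta>1$, we fix $\nu\in(1/\beta,k)$ and put $\eta=\beta-1/\nu>0$. In the latter case, let $r_j$ be the dyadic number in $[4m_j^{-1/\nu},8m_j^{-1/\nu})$, let $I_j=\{i\in\Z^d:2^j\le|i|<2^{j+1}\}$, and count the close returns at lags in $I_j$ by
$$
\Gamma_j^\ell=\ind{\dist(X_0^\ell,G)\le r_j}\sum_{i\in I_j}\ind{|X_i^\ell-X_0^\ell|\le r_j}.
$$
\begin{lemma}\label{returns}
Assume (H1) and (H4) with $k\beta>1$. If $1<q\le2$ and $q<1+2\beta$, then $\E(\Gamma_j^\ell)^{q-1}\le\kappa m_j^{-c}$ for all integers $j\geq0$ and all $j\le\ell\le\infty$.
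\end{lemma}

\subsection{Proof of Proposition \ref{moment}}
Let $h$ be the dyadic number in $[b,2b)$, and let $\ell_0$ be the largest integer with $m_{\ell_0}\le h^{-\nu}$. Let $f_n^\ell$ be the estimator computed from $X^\ell$. It has the same expectation as $f_n$.

Fix $\ell\ge\ell_0$ and $\ell'\in\{\ell+1,\infty\}$. Put $m=8^dm_\ell$ and $\rho=m^{-\beta}/h$. Then $m\ge h^{-\nu}$, so $\rho\le1$. Define
$$
w_i=\min\left\{1,\frac{|X_i^{\ell'}-X_i^\ell|}{h}\right\},\qquad W_i(x)=w_i\left(\ind{|x-X_i^\ell|\le h}+\ind{|x-X_i^{\ell'}|\le h}\right).
$$
By (\ref{ned}), $\E w_i^q\le\kappa\rho^q$. By (H2),
\begin{equation}\label{lip}
\left|\K\left(\frac{x-X_i^{\ell'}}b\right)-\K\left(\frac{x-X_i^{\ell}}b\right)\right|\le\kappa W_i(x).
\end{equation}
For $x\in G$, the ball $\mathrm B(x,h)$ meets at most $3^k$ cells of side $h$, all in $\Q_h$. A given cell is met only for $x$ in a set of measure $(3h)^k$. So Lemma \ref{weights}, applied to $X^\ell$ and to $X^{\ell'}$, gives for $|B|\le m$
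\begin{equation}\label{block}
\E\int_G\Big(\sum_{i\in B}W_i(x)\Big)^qdx\le\kappa|B|h^k\omega_\ell^q,\qquad\omega_\ell=t^u\left(\rho+(m^\gamma/t)^{a/q}\right).
\end{equation}
The parameters $\gamma$, $a$ and $t\ge\lambda mh^k$ are chosen below.

For independent centered variables, $\E|\sum\xi_j|^q\le2\sum\E|\xi_j|^q$ (von Bahr and Esseen \cite{BE}). We apply this to the $(\ell+1)$-blocks of $\Lambda_n$ of each colour. With (\ref{lip}) and (\ref{block}), we obtain
\begin{equation}\label{increment}
\|f_n^{\ell+1}-f_n^\ell\|_{q,G}\le\kappa(Nh^k)^{-u}\omega_\ell.
\end{equation}
Let $\ell_1$ be the smallest $\ell\ge\ell_0$ with $8^dm_\ell\ge N$. Since $m_{\ell_0}\le b^{-k_*}\le N$, the number $m_{\ell_1}$ is of order $N$. Taking $\ell=\ell_1$, $\ell'=\infty$ and $B=\Lambda_n$ in (\ref{block}), we see that $f_n-f_n^{\ell_1}$ obeys the bound (\ref{increment}) too. Therefore
\begin{equation}\label{telescope}
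\|f_n-f_n^{\ell_0}\|_{q,G}\le\kappa(Nh^k)^{-u}\sum_{\ell=\ell_0}^{\ell_1}\omega_\ell.
\end{equation}
The same argument, with a sum over the $\ell_0$-blocks $B$ of $\Lambda_n$, gives
\begin{equation}\label{base}
\|f_n^{\ell_0}-\E f_n\|_{q,G}^q\le\kappa(Nh^k)^{-q}h^k\sum_B\E\sum_{Q\in\Q_h}S_B^{\ell_0}(Q)^q.
\end{equation}

{\em The case $k\beta<1$.} Take $\gamma=1-k\beta$ and $t=\lambda mh^k$, so that $m^\gamma/t\le\rho^k$. Any $a\in(q-1,2/k)$ is allowed. In both (i) and (ii) we have $u<1/k$, that is, $q-1<q/k$. Lemma \ref{weights} with weights equal to $1$ bounds the expectation in (\ref{base}) by $\kappa|B|(m_{\ell_0}h^k)^{q-1}$. Hence
$$
\|f_n^{\ell_0}-\E f_n\|_{q,G}\le\kappa(m_{\ell_0}/N)^u\le\kappa(Nb^{1/\beta})^{-u}.
$$
For $a\le q/k$, the term of index $\ell$ in (\ref{telescope}) is at most $\kappa(m/N)^u\rho^{ka/q}$. In (i), choose $a<q/k$ so close to $q/k$ that $\beta ka/q>u$. These bounds then decrease geometrically in $\ell$, and their sum is at most $\kappa(m_{\ell_0}/N)^u$. In (ii) we have $q<2$, so we may take $a=q/k$. The bounds then increase geometrically, and their sum is at most $\kappa N^{-\beta}/b$.

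{\em The case $k\beta>1$.} In both (i) and (ii) we have $q<1+2\beta$. Fix $a\in(q-1,2\beta)$ and take $t=\lambda mh^k+m^\eta$. Every $\gamma\in(0,1)$ is allowed, and we choose it so that $\gamma a<\eta(a+1-q)$. Since $\rho\le m^{-\eta}$,
$$
\omega_\ell\le\kappa(mh^k)^u\rho+m^{-\eta/2}+m^{(\gamma a-\eta(a+1-q))/q}\le\kappa(mh^k)^u\rho+\kappa m^{-c}.
$$
If $u<\beta$, both terms decrease geometrically in $\ell$, and at $\ell=\ell_0$ they are bounded by positive powers of $h$. Thus
\begin{equation}\label{small}
\sum_{\ell\ge\ell_0}\omega_\ell\le\kappa h^c\qquad(u<\beta).
\end{equation}
If $u>\beta$, the right side of (\ref{telescope}) is at most $\kappa N^{-\beta}/b+\kappa(Nb^k)^{-u}$.

It remains to bound (\ref{base}). Write $S_B^{\ell_0}(Q)^q$ as the sum of $S_B^{\ell_0}(Q)^{q-1}$ over the sites $i\in B$ with $X_i^{\ell_0}\in Q$. Two sites of $B$ are at distance less than $2^{\ell_0+1}$, and $4h\le r_j$ for $j\le\ell_0$. By stationarity, the subadditivity of $y\mapsto y^{q-1}$ and Lemma \ref{returns},
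$$
\E\sum_{Q\in\Q_h}S_B^{\ell_0}(Q)^q\le|B|\Big(1+\sum_{j\le\ell_0}\E(\Gamma_j^{\ell_0})^{q-1}\Big)\le\kappa|B|.
$$
So $\|f_n^{\ell_0}-\E f_n\|_{q,G}\le\kappa(Nb^k)^{-u}$, and Proposition \ref{moment} follows.

\subsection{Proof of Theorem \ref{consistency}}
(i) Let $\K_b=b^{-k}\K(\cdot/b)$. Then $\E f_n=\K_b*f\to f$ and $|\K_b|*f\to\|\K\|_1f$ in $\LL^1$. Let $E=G_L\cap[-L,L]^k$. Proposition \ref{moment}(i) with a small $u$, H\"older's inequality and (H3) give $\E\int_E|f_n-\E f_n|\to0$. Outside $E$, we use $\E|f_n-\E f_n|\le2|\K_b|*f$. It follows that
$$
\limsup_n\E\int|f_n-f|\le2\|\K\|_1\,\mu(\R^k\setminus E).
$$
The right side tends to zero as $L\to\infty$.

\medskip
(ii) Given an integer $M$ and i.i.d.\ standard normal variables $\xi_j$, define
\begin{equation}\label{gauss}
v=(2M+1)^d,\qquad Z_i=v^{-1/2}\sum_{|j|\le M}\xi_{i-j}.
\end{equation}
Each $Z_i$ is standard normal. Resampling $\xi_0$ changes $Z_i$ by $\sqrt{2/v}$ in $\LL^2$ if $|i|\le M$, and leaves it unchanged otherwise. If $M=Tn$, then $\|Z_i-Z_0\|_2^2\le d/T$ for all $i\in\Lambda_n$.

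For an integrable function $\psi$ on $\R^k$, put $\widehat\psi(y)=\int e^{2\pi\mathrm iyx_1}\psi(x)dx$. Choose $c_0>0$ such that $|\widehat\K|\ge1/2$ on $[0,c_0]$, and fix a large integer $T$. There is a subsequence $(n_j)_{j\ge1}$ along which $b\le\kappa N^{-\beta}$. Let $M_j=Tn_j$ and $v_j=(2M_j+1)^d$, and let $h_j$ be the dyadic number in $[b_{n_j}/c_0,2b_{n_j}/c_0)$. Then $h_j\le\kappa v_j^{-\beta}$. After a further extraction, we may assume that
$$
h_1\le1/2,\qquad h_{j+1}\le h_jv_j^{-1/2},\qquad v_{j+1}\ge2v_j.
$$
Put $h_0=1$ and $M_0=0$. For $j\geq0$, let $(Z_{j,i})_i$ be independent fields of the form (\ref{gauss}) with $M=M_j$. Let $U_{j,i}=\Phi(Z_{j,i})$, where $\Phi$ is the standard normal distribution function. The first coordinate of $X_i$ is defined as
$$
X_{i,1}=\sum_{j\ge0}h_{j+1}\left\lfloor U_{j,i}\,h_j/h_{j+1}\right\rfloor.
$$
The digits of this expansion are independent and uniform, so $X_{i,1}$ is uniform on $[0,1]$. The other coordinates are i.i.d.\ uniform variables, independent of everything else. For $i\ne0$,
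$$
\delta_i\le\sum_{j:M_j\ge|i|}\left(\kappa h_jv_j^{-1/2}+h_{j+1}\right)\le\kappa\sum_{j:M_j\ge|i|}v_j^{-\beta-1/2}\le\kappa|i|^{-d(\beta+1/2)}.
$$
Modulo $1$, the number $X_{i,1}/h_j$ differs from $U_{j,i}$ by at most $h_{j+1}/h_j$. Hence, if $T$ and $j$ are large,
$$
\E\left|e^{2\pi\mathrm iX_{i,1}/h_j}-e^{2\pi\mathrm iU_{j,0}}\right|\le1/2\quad\text{for all }i\in\Lambda_{n_j}.
$$
Since $\widehat f(1/h_j)=0$, we obtain for $n=n_j$
$$
\E\int|f_n-f|\ge\E|\widehat{f_n}(1/h_j)|=|\widehat\K(b/h_j)|\ \E\Big|\frac1N\sum_{i\in\Lambda_n}e^{2\pi\mathrm iX_{i,1}/h_j}\Big|\ge\frac14.
$$
This proves Theorem \ref{consistency}.

\subsection{Proof of Theorem \ref{minimax}}
(i) Take a kernel satisfying (H2) whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish. Let $\zeta=N^{-1/D}$ and $b=\zeta^{1/s}$. Then $\int|\E f_n-f|\le\kappa\zeta$. We have $G=\R^k$, and $f_n$ vanishes outside $[-1,2]^k$. So $\E\int|f_n-\E f_n|\le\kappa\|f_n-\E f_n\|_{q,G}$. The inequalities $D\ge\max\{D_1,D_2\}$ and $D\ge D_3$ read
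$$
Nb^{k_*}\ge\zeta^{-2}\qquad\text{and}\qquad N^{-\beta}/b\le\zeta.
$$
Suppose first that $\beta\notin\{1/2,1/k\}$.
\begin{itemize}
\item If $\beta>1/2$, Proposition \ref{moment}(i) with $u=1/2$ gives the bound $\kappa\zeta$.
\item If $\beta<\min\{1/2,1/k\}$, Proposition \ref{moment}(ii) gives the same bound, since $(Nb^{1/\beta})^{-u}\le N^{-\beta}/b$.
\item If $1/k<\beta<1/2$, Proposition \ref{moment}(ii) gives $\kappa\zeta+\kappa\zeta^{u(D-k/s)}$. As $u$ increases to $2\beta/(1+2\beta)$, the last exponent tends to $(D-k/s)/(D_4-k/s)$. This limit is at least $1$, and exceeds $1$ if $D>D_4$.
\end{itemize}
If $\beta\in\{1/2,1/k\}$, we apply the result with a slightly smaller $\beta$. This enlarges $\mathcal P$, and $D$ is continuous in $\beta$.

\medskip
(ii) For each $l\in\{1,2,3,4\}$, we show that $\mathcal R_n\ge c\zeta$ with $\zeta=N^{-1/D_l}$. Put $h=\zeta^{1/s}$. Let $\varphi$ be a smooth density on $\R$ which is positive exactly on $(0,1)$, and let $f_0(x)=\varphi(x_1)\cdots\varphi(x_k)$. We shall use windows of radius $M$ and volume $v=(2M+1)^d\le\kappa N$. The set $\Lambda^+$ of sites within distance $M$ of $\Lambda_n$ then has at most $\kappa N$ elements.

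We use Le Cam's and Assouad's arguments in their Kullback form \cite[Chapter 2]{Tsy}: if two laws have divergence at most $\kappa$, the two errors of any test between them add up to at least $e^{-\kappa}/2$.

\smallskip
{\em The terms $D_2$ and $D_3$.} Let $\psi_h(y)=h\chi(y)\sin(y/h)$. Here $\chi\ne0$ is smooth, supported in $[1/4,3/4]$, and so small that $|\psi_h'|\le\varphi/2$ for all $h\le1$. For $|z|\le1$, let $F_z$ be the distribution function with density $\varphi+z\psi_h'$. Implicit differentiation gives $|\partial_zF_z^{-1}|\le\kappa h$. Let $Z$ be as in (\ref{gauss}), and let the $U_i$ be i.i.d.\ uniform and independent of $Z$. For $\alpha,\vartheta\in[0,1]$, put
$$
X_{i,1}=F_{z_i}^{-1}(U_i),\qquad z_i=\alpha\sin(Z_i+\vartheta).
$$
The other coordinates are i.i.d.\ with density $\varphi$, independent of everything else. Given $Z$, the $X_i$ are independent with densities at most $3f_0/2$, which justifies the last claim of Remark 2.

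Choose $M$ so that $v$ is of order $(\alpha h)^{-1/\beta}$. For $i\ne0$,
$$
\delta_i\le\kappa\alpha hv^{-1/2}\ind{|i|\le M}\le\kappa v^{-\beta-1/2}\ind{|i|\le M}.
$$
So (\ref{pointwise}) holds with a constant independent of $n$. The density of $X_{i,1}$ is $\varphi+\alpha e^{-1/2}\sin(\vartheta)\psi_h'$.

We compare the values $\vartheta=0$ and $\vartheta=\zeta/\alpha$, where $\alpha=1$ if $l=2$ and $\alpha=\zeta$ if $l=3$. Since $\|\psi_h'\|_{C^s}\le\kappa h^{-s}$, both fields belong to $\mathcal P$. Since $\|\psi_h'\|_1\ge c$ for small $h$, their densities are at $\LL^1$-distance at least $c\zeta$. The second field is obtained from the first by adding $\vartheta v^{-1/2}$ to every $\xi_j$. So the divergence between the two samples is at most
$$
\frac{|\Lambda^+|\vartheta^2}{2v}\le\kappa N\zeta^2\alpha^{-2}(\alpha h)^{1/\beta}=\kappa N\zeta^{D_l}=\kappa.
$$
In both cases $v\le\kappa N$, as required. Le Cam's argument gives $\mathcal R_n\ge c\zeta$.

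\smallskip
{\em The terms $D_1$ and $D_4$.} Place $J$ disjoint cubes $y_j+(0,h)^k$ in $[1/4,3/4]^k$, with $J$ of order $h^{-k}$. Let $\phi\ne0$ be smooth, supported in $(0,1)^k$, with zero integral and $|\phi|\le\frac12\min_{[1/4,3/4]^k}f_0$. For $\sigma\in\{-1,1\}^J$, put
$$
\phi_\sigma(x)=\sum_{j=1}^J\sigma_j\,\phi\left(\frac{x-y_j}h\right).
$$
If $\zeta'$ is of order $\zeta$, the densities $f_0+\zeta'\phi_\sigma$ are bounded in $C^s$. Changing one sign modifies them on one cube only, by at least $c\zeta h^k$ in $\LL^1$. By Assouad's argument, it is enough to find fields in $\mathcal P$ with these densities, such that changing one sign gives a bounded divergence.

For $l=1$, we take i.i.d.\ fields and $\zeta'=\zeta$. The divergence is at most $\kappa N\zeta^2h^k=\kappa$.

For $l=4$, choose $v$ of order $\zeta^{-1/(2\beta)}\le N$. Let $\varepsilon_j=(U_j,\xi_j,V_j)$ have independent components, where $U_j$ has density $f_0$, $\xi_j$ is Bernoulli with parameter $\zeta/v$, and $V_j$ has density $f_0+\phi_\sigma$. If $\xi_j=0$ for all $j$ with $|j-i|\le M$, put $X_i=U_i$. Otherwise put $X_i=V_j$, where $j$ is the lexicographically first site of this window with $\xi_j=1$. The marginal density is $f_0+\zeta'\phi_\sigma$, where $\zeta'=1-(1-\zeta/v)^v$ is of order $\zeta$.

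For $i\ne0$, resampling $\varepsilon_0$ can change $X_i$ only if $|i|\le M$ and the old or the new value of $\xi_0$ is $1$. Thus $\delta_i\le\sqrt{2\zeta/v}\,\ind{|i|\le M}\le\kappa v^{-\beta-1/2}\ind{|i|\le M}$, and (\ref{pointwise}) holds. The sample is a function of $(U_j,\xi_j,\xi_jV_j)_{j\in\Lambda^+}$. So the divergence is at most $\kappa|\Lambda^+|(\zeta/v)h^k\le\kappa N\zeta^{D_4}=\kappa$. This proves Theorem \ref{minimax}.

\subsection{Proof of Theorem \ref{clt}}
We keep the notation of the proof of Proposition \ref{moment}, with $q=2$, $u=1/2<\beta$ and $\ell'=\ell+1$. Put $Y=X^{\ell_0}$. For dyadic $h\le1$, define
\begin{align*}
V_{\ell,h}(x)&=h^{-k}\sum_{|i|<2^{\ell+2}}\E\,W_0(x)W_i(x),\qquad R_h(x)=\sum_{\ell\ge\ell_0}V_{\ell,h}(x)^{1/2},\\
P_h(x,y)&=h^{-k}\sum_{0<|i|<2^{\ell_0+1}}\P\left(|Y_0-x|\le h,\ |Y_i-y|\le h\right).
\end{align*}
These functions do not depend on $\K$, $\Lambda_n$ or $L$, and they depend on $b$ only through $h$.

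\smallskip
{\em The remainder.} The summands of $f_n^{\ell+1}(x)-f_n^\ell(x)$ are centered, and are independent at lags $|i|\ge2^{\ell+2}$. Also, $f_n^\ell(x)\to f_n(x)$ in $\LL^2$ as $\ell\to\infty$. So (\ref{lip}) gives
\begin{equation}\label{remainder}
(Nb^k)^{1/2}\|f_n(x)-f_n^{\ell_0}(x)\|_2\le\kappa R_h(x).
\end{equation}
In a cube $B$ of side $2^{\ell+3}$, each lag $|i|<2^{\ell+2}$ occurs at least $2^{-d}|B|$ times. Since $W_i\ge0$, (\ref{block}) yields $\int_GV_{\ell,h}\le\kappa\omega_\ell^2$. By (\ref{small}), $\int_GR_h^2\le\kappa h^{c}$. This is summable over dyadic $h\leq1$. Hence $R_h\to0$ as $h\to0$, in $\LL^2(G)$ and almost everywhere on $G$.

\smallskip
{\em The pairs.} We have $\iint P_h(x,y)\,dx\,dy\le\kappa m_{\ell_0}h^k\le\kappa h^{k-\nu}$. So $P_h(x,y)\to0$ for almost every $(x,y)$. We claim that on the diagonal
\begin{equation}\label{diagonal}
P_h(x,x)\to0\quad\text{in }\LL^1(G)\text{ and almost everywhere on }G.
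\end{equation}
By Lemma \ref{returns}, the lags in the sets $I_j$ with $j\le\ell_0$ and $m_j>h^{-\nu\eta}$ contribute at most $\kappa h^c$ to $\int_GP_h(x,x)dx$. There are at most $\kappa h^{-\nu\eta}$ other lags. For each of them, (\ref{ned}) gives
$$
\P\left(|Y_0-X_0|>h\ \text{ or }\ |Y_i-X_i|>h\right)\le\kappa h^{2\nu\beta-2}=\kappa h^{2\nu\eta}.
$$
So these events contribute at most $\kappa h^{\nu\eta}$ to the integral. Both contributions are summable over dyadic $h$, and therefore tend to zero in both senses.

Recall that $4h\le r_j$ for $j\le\ell_0$. For $x\in G$ and $h\le h_0$, what is left of $P_h(x,x)$ is thus at most $h^{-k}\pi_{h_0}(\mathrm B(x,2h))$, where $\pi_{h_0}$ is the measure
$$
\pi_{h_0}(E)=\sum_{j\ge0}\sum_{i\in I_j}\P\big(X_0\in E,\ \dist(X_0,G)\le r_j,\ |X_i-X_0|\le\min\{r_j,4h_0\}\big).
$$
Its mass is at most $\sum_j\E\Gamma_j^\infty<\infty$. As there are no ties, dominated convergence shows that $\pi_{h_0}(\R^k)\to0$ when $h_0\to0$. The integral over $G$ of the remaining part is at most $\kappa\pi_{h_0}(\R^k)$. By the Hardy-Littlewood maximal inequality, the set where its upper limit exceeds $\tau>0$ has measure at most $\kappa\pi_{h_0}(\R^k)/\tau$. Letting $h_0\to0$, we obtain (\ref{diagonal}).

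\smallskip
{\em Proof of (i).} We choose $L$ so that $G=\R^k$. Expanding the variance, we find
$$
\left|Nb^k\int\Var f_n^{\ell_0}(x)\,dx-\int\K^2\right|\le\kappa\int P_h(x,x)\,dx+\kappa m_{\ell_0}h^k\longrightarrow0.
$$
Together with (\ref{remainder}), this gives (i).

\smallskip
{\em Proof of (ii).} Let $L$ range over the positive integers. For almost every $(x_1,\dots,x_p)$, the $x_l$ are distinct Lebesgue points of $f$ lying in some $G_L$, and $R_h(x_l)\to0$ and $P_h(x_l,x_{l'})\to0$ for all $l,l'$. Fix such a point and real numbers $t_1,\dots,t_p$. By (\ref{remainder}), we may replace $f_n$ with $f_n^{\ell_0}$. Put
$$
\xi_i=(Nb^k)^{-1/2}\sum_{l=1}^pt_l\,\K\left(\frac{x_l-Y_i}b\right).
$$
We compare characteristic functions as in the dependent Lindeberg method \cite{BDLR}. Order $\Lambda_n$ in any way. Let $T_i$ be the sum of the $\xi_j$ over the sites which precede $i$, and let $T_i'$ be the part of this sum where $|j-i|\ge2^{\ell_0+1}$. Then $T_i'$ is independent of $\xi_i$. Writing $\operatorname{cov}(U,V)=\E UV-\E U\,\E V$, we get by telescoping
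\begin{align*}
\Big|\E e^{\mathrm i\sum_{i\in\Lambda_n}\xi_i}-\big(\E e^{\mathrm i\xi_0}\big)^N\Big|
&\le\sum_{i\in\Lambda_n}\left|\operatorname{cov}\left(e^{\mathrm iT_i}-e^{\mathrm iT_i'},\,e^{\mathrm i\xi_i}-1\right)\right|\\
&\le N\sum_{0<|i|<2^{\ell_0+1}}\left(\E|\xi_0\xi_i|+(\E|\xi_0|)^2\right)\\
&\le\kappa\sum_{l,l'}P_h(x_l,x_{l'})+\kappa m_{\ell_0}h^k\longrightarrow0.
\end{align*}
So we may treat the $\xi_i$ as independent. They are bounded by $\kappa(Nb^k)^{-1/2}$, which tends to zero. As the $x_l$ are distinct Lebesgue points, $N\Var\xi_0\to\sum_lt_l^2f(x_l)\int\K^2$. Lindeberg's theorem ends the proof of Theorem \ref{clt}.

\subsection{Proof of Corollary \ref{wasserstein}}
Take a symmetric kernel satisfying (H2), and $u$ with $1/k<u<\min\{\beta,1/2\}$. Put $\Delta=\mu_n-\mu$. Proposition \ref{moment}(i) gives $\E\|\Delta*\K_b\|_1\le\kappa(Nb^k)^{-u}$ for $N^{-1/k}\le b\le1$.

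Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $\psi_b=\psi*\K_b*\K_b$. Then $\|\psi-\psi_b\|_\infty\le\kappa b$ and $|\Delta(\psi_1)|\le\kappa\|\Delta*\K_1\|_1$. Since $\psi_b-\psi_{2b}=\psi*(\K_b-\K_{2b})*(\K_b+\K_{2b})$, we also have
$$
|\Delta(\psi_b-\psi_{2b})|\le\kappa b\left(\|\Delta*\K_b\|_1+\|\Delta*\K_{2b}\|_1\right).
$$
We sum over the dyadic $b\in[N^{-1/k},1]$ and take the supremum over $\psi$. As $ku>1$,
$$
\E W_1(\mu_n,\mu)\le\kappa N^{-1/k}+\kappa\sum_bb\,(Nb^k)^{-u}\le\kappa N^{-1/k}.
$$

\section{Appendix}
For two cells of the same side, we write $Q\sim Q'$ if their closures meet. Each cell has $3^k$ such neighbours, itself included.

\medskip\noindent
{\em Proof of Lemma \ref{crowding}.} We pass to a field with a shorter range and cap the contribution of each of its blocks, as in the truncation argument of Fuk and Nagaev \cite{FN}. The capped counts concentrate. The mass removed by the caps is controlled by the lemma itself, at a smaller value of $m$.

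Let $\Q_h'$ be the set of cells of side $h$ at distance at most $2h$ from $G$. It contains all the neighbours of the cells of $\Q_h$. Each $Q\in\Q_h'$ satisfies $\mu(Q)\le L(8h)^k$ and lies in a cell of $\Q_{2h}$. Since $y\mapsto(y-t)_+$ is superadditive on $[0,\infty)$,
\begin{equation}\label{monotone}
e_B^\ell(h,t)\le\sum_{Q\in\Q_h'}\left(S_B^\ell(Q)-t\right)_+\le e_B^\ell(2h,t).
\end{equation}

We argue by induction on $\lfloor\log_2m\rfloor$, for all $\ell,B,h,t$ at once. Put $T=t/m^\gamma$, and let $T_0\ge2$ be a large constant. If $t\ge m$, then $e_B^\ell(h,t)=0$. If $T\le T_0$, the bound holds as soon as $\kappa_0\ge T_0^a$. So we assume that $t<m$ and $T>T_0$. Then $m>T>2$, which also settles the first step of the induction. By (\ref{monotone}), we may assume that $h$ is the largest dyadic number with $\lambda mh^k\le t$. Thus $h<1$ and $h^{-k}<2^k\lambda m/t$.

Let $\bar a=2\beta/(1-\gamma)$. The hypothesis $\gamma\ge1-k\beta$ means that $k\bar a\ge2$. Fix $\tau\in(0,1/2]$ with $2\beta\tau\le\bar a-a$, and put
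$$
R=T^\tau,\qquad m'=m/R,\qquad t'=tR^{-\gamma/2},\qquad t_1=3^{-k}2^{-d}t.
$$
We choose $T_0$ so large that, for all $T>T_0$,
\begin{equation}\label{choice}
R\ge2,\qquad T^{1/2}\ge2^d,\qquad R^{1-\gamma/2}\ge2^k,\qquad3^kR^{-\gamma a/2}\le1/2.
\end{equation}
Then $2^d\le m'\le m/2$. Let $j$ be the largest integer with $2^dm_j\le m'$, and let $j'=\min\{j,\ell\}$. Below, $B'$ ranges over the $j$-blocks of $B$, so that $|B'|\le m'$. For a colour $\mathfrak c$ and a cell $Q$, let
$$
\Sigma_{\mathfrak c}(Q)=\sum_{B'\text{ of colour }\mathfrak c}\min\left\{S_{B'}^{j'}(Q),\,t'\right\}.
$$
If $X_i^\ell\in Q$ and $|X_i^\ell-X_i^{j'}|\le h$, then $X_i^{j'}$ lies in a neighbour of $Q$. We split the threshold $t$ equally among the $3^k$ neighbours and the $2^d$ colours, and use (\ref{monotone}). This gives
\begin{equation}\label{three}
e_B^\ell(h,t)\le\sum_{i\in B}\ind{|X_i^\ell-X_i^{j'}|>h}+3^k\sum_{\mathfrak c}\sum_{Q\in\Q_h'}\left(\Sigma_{\mathfrak c}(Q)-t_1\right)_++3^k\sum_{B'}e_{B'}^{j'}(2h,t').
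\end{equation}

For the first term, (\ref{ned}) and the inequalities $m_j>4^{-d}m'$ and $k\bar a\geq2$ give
$$
\P\left(|X_i^\ell-X_i^{j'}|>h\right)\le\kappa R^{2\beta}m^{-2\beta}h^{-2}\le\kappa R^{2\beta}\left(m^{\gamma-1}h^{-k}\right)^{\bar a}\le\kappa R^{2\beta}T^{-\bar a}\le\kappa T^{-a}.
$$

For the second term, $\Sigma=\Sigma_{\mathfrak c}(Q)$ is a sum of independent variables with values in $[0,t']$, and $\E\Sigma\le L8^kmh^k\le t_1/4$. On the event $\{\Sigma>t_1\}$, the sum without any one of its terms exceeds $t_1-t'$. By independence and Chernoff's bound,
\begin{align*}
\E(\Sigma-t_1)_+&\le\E\left(\Sigma\,\ind{\Sigma>t_1}\right)\le\E\Sigma\cdot\P(\Sigma>t_1-t')\\
&\le\E\Sigma\cdot\exp\left(1-\frac{t_1}{t'}+\frac{(e-1)\E\Sigma}{t'}\right)\le\E\Sigma\cdot\exp\left(1-\frac{t_1}{2t'}\right).
\end{align*}
The expectations $\E\Sigma_{\mathfrak c}(Q)$ add up to at most $|B|$, and $t_1/t'=3^{-k}2^{-d}T^{\tau\gamma/2}$. Hence the first two terms of (\ref{three}) have total expectation at most $\kappa_1|B|T^{-a}$, where $\kappa_1$ does not depend on $\kappa_0$.

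For the third term, (\ref{choice}) gives $t'\ge\lambda m'h^kR^{1-\gamma/2}\ge\lambda m'(2h)^k$. So the induction hypothesis applies with $m'$, $2h$ and $t'$. It bounds the expectation of this term by
$$
3^k\kappa_0|B|\left(\frac{(m')^\gamma}{t'}\right)^a=3^kR^{-\gamma a/2}\kappa_0|B|T^{-a}\le\frac{\kappa_0}2|B|T^{-a}.
$$
The induction closes with $\kappa_0=\max\{T_0^a,2\kappa_1\}$, and Lemma \ref{crowding} is proved.

\medskip\noindent
{\em Proof of Lemma \ref{weights}.} Write $S=S_B^\ell(Q)$. By H\"older's inequality, the cells with $S\le2t$ contribute at most $(2t)^{q-1}\sum_{i\in B}w_i^q$. A cell with $S>2t$ contributes at most
$$
S^q\le8\int_{S/2}^Sy^{q-2}(S-y)\,dy\le8\int_t^\infty y^{q-2}(S-y)_+\,dy.
$$
By Lemma \ref{crowding}, the expected total for these cells is at most
$$
8\kappa_0|B|m^{\gamma a}\int_t^\infty y^{q-2-a}dy=\kappa|B|\,t^{q-1}(m^\gamma/t)^a.
$$
This proves Lemma \ref{weights}.

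\medskip\noindent
{\em Proof of Lemma \ref{returns}.} Since $\Gamma_0^\ell\le3^d$, we may assume that $j\ge1$. Put $r=r_j$, $m=5^dm_j$, $Y=X^\ell$ and $Y'=X^{j-1}$. Say that a site $i$ is {\em displaced} if $|Y_i-Y_i'|>r$. By (\ref{ned}), this has probability at most $\kappa m^{-2\beta}r^{-2}\le\kappa m^{-2\eta}$. Write $\Gamma_j^\ell=\Gamma'+\Gamma''$, where $\Gamma'$ counts the close returns for which neither $0$ nor $i$ is displaced.

If $i$ is counted in $\Gamma'$, then $\dist(Y_0',G)\le2r$ and $|Y_i'-Y_0'|\le3r$. For $i\in I_j$, the variables $Y_0'$ and $Y_i'$ are independent, so this has probability at most $L(10r)^k$. As $\Gamma'$ is an integer,
$$
\E(\Gamma')^{q-1}\le\E\Gamma'\le\kappa mr^k\le\kappa m^{1-k/\nu}.
$$
The last exponent is negative.

Now let $B_0$ be a cube of side $2^j$, and let $B$ be the set of sites within distance $2^{j+1}$ of $B_0$, so that $|B|\le m$. For $Q\in\Q_{2r}$, put $S(Q)=S_B^\ell(Q)$, and let $\widetilde S(Q)$ be the number of displaced sites $i\in B$ with $Y_i\in Q$. We add up the translates of $(\Gamma'')^{q-1}$ over $B_0$, and separate the displaced centres from the others. By stationarity,
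$$
m_j\,\E(\Gamma'')^{q-1}\le\E\sum_{\substack{Q,Q'\in\Q_{2r}\\Q\sim Q'}}\left(\widetilde S(Q)S(Q')^{q-1}+S(Q)\widetilde S(Q')^{q-1}\right).
$$
Let $\mathcal M=\E\sum_QS(Q)^q$ and $\widetilde{\mathcal M}=\E\sum_Q\widetilde S(Q)^q$. Since $\widetilde{\mathcal M}\le\mathcal M$ and $q\le2$, H\"older's inequality bounds the right side by $\kappa\mathcal M^{1/q}\widetilde{\mathcal M}^{1-1/q}$.

Fix $a\in(q-1,2\beta)$. Because $k\beta>1$, Lemma \ref{weights} applies with any $\gamma\in(0,1)$. Because $mr^k\le\kappa$, it applies to cells of side $2r$ with any $t$ above a fixed constant. Weights equal to $1$ and $t=\kappa m^\gamma$ give
$$
\mathcal M\le\kappa m^{1+\gamma}.
$$
Taking as weights the indicators of displacement, and $t=\kappa m^\eta$, we get
$$
\widetilde{\mathcal M}\le\kappa m^{1+\eta(q-1)}\left(m^{-2\eta}+m^{(\gamma-\eta)a}\right)\le\kappa m^{1+\gamma a-\eta_1},
$$
where $\eta_1=\eta\min\{1,a+1-q\}>0$ does not depend on $\gamma$. For $\gamma$ small enough, it follows that $\mathcal M^{1/q}\widetilde{\mathcal M}^{1-1/q}\le\kappa m^{1-c}$. This proves Lemma \ref{returns}.

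\end{document}
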